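# Paying Only for What Matters: Optimal Cost-Aware Learning for Every Family of Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-aware long-tailed classification, the cost of a mistake depends on the true class, and only some classes are expensive. Scaling the cost-agnostic bounds by the smallest and the largest cost locates the best achievable risk only up to the cost ratio. In this work, we close this gap in the realizable case. For every family of classifiers and every cost function, we determine the minimax risk up to universal constants, both in expectation and with high probability. The answer is a combinatorial quantity that we call the *cost-aware core number*. We then introduce a cost-aware dimension that determines the risk up to one logarithm. In contrast to the cost-agnostic case, no learner can remove this logarithm: with two classes, cost ratio $r$, dimension $\Delta$ and $N$ examples, the worst-case risk is $\Theta\big((\Delta/N)\min\{r,\ln(eN/\Delta)\}\big)$. Finally, we obtain the minimax risk of linear prediction heads in closed form for every vector of class costs.

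## Introduction

He et al. (2024) proposed *cost-aware* long-tailed classification, in which the training and testing distributions coincide and a mistake is charged according to the true class. Their premise is that a learner should concentrate on the expensive classes. They analyze a regime in which the training error can be driven to zero, and remark that a cost-free loss suffices to do so.

However, in this regime all re-weightings of the classification error have the same minimizers. Costs can therefore help only through the predictions made away from the training data. This raises a basic question: *for a given family of classifiers and given costs, how much can be gained by learning only what matters?* Classical dimensions do not answer it. Thresholds and singletons both have VC dimension one, yet their optimal risks differ by the whole cost ratio, which is 100 in the benchmarks of He et al.

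In this paper, we answer the question for every family of classifiers. We first characterize the minimax risk by the cost-aware core number (Theorem 1). The constants depend neither on the number of classes nor on the cost ratio. We next ask whether the risk has the familiar form "dimension divided by sample size". It does up to a logarithm (Theorem 2), and unequal costs make that logarithm necessary (Theorem 3). Finally, we compute the core number of the linear prediction heads used by He et al., which tells us how many classes are worth learning at each sample size (Theorem 4).

## Related Work

### Long-Tailed Classification

He et al. (2024) give a margin-based upper bound in terms of a partition of the feature space. Other guarantees under class imbalance include Aghbalou, Portier, and Sabourin (2023) and Cortes et al. (2025). These works bound the risk of particular learning rules through properties of the distribution. We study the best distribution-free guarantee over all rules.

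### Cost-Sensitive Learning

Costs are usually handled by rescaling (Elkan 2001) or rejection sampling (Zadrozny, Langford, and Abe 2003). Kamalaruban and Williamson (2018) prove minimax lower bounds in terms of the costs and the VC dimension. By the example above, bounds in these terms cannot be tight for every family in the realizable case. Bressan et al. (2024) determine which cost-sensitive guarantees can be boosted. The closest counterpart of our question is the online trade-off between false positives and false negatives studied by Helmbold, Littlestone, and Long (2000).

### One-Inclusion Prediction

Our method builds on the one-inclusion algorithm (Haussler, Littlestone, and Warmuth 1994; Rubinstein, Bartlett, and Rubinstein 2009). For equal costs, Daniely and Shalev-Shwartz (2014) showed that the density of the one-inclusion hypergraph determines the minimax expected risk. Asilis et al. (2024) use vertex peeling to obtain near-optimal orientations. The optimal equal-cost rate is a dimension divided by $N$, with no logarithm of $N$, both for two classes (Hanneke 2016) and for many (Pabbaraju 2026).

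We borrow two further tools. The first is the martingale argument of Aden-Ali et al. (2023). Used as a black box, it adds a term $c_{\max}\ln(1/\delta)/N$, which can exceed the optimal risk by the cost ratio. The second is the view of boosting (Freund and Schapire 1997) as a stable randomized compression scheme, due to da Cunha, Larsen, and Ritzert (2025).

The new ingredients are a prior that balances label-dependent costs, the correct confidence term, and the dimension together with the construction showing that its logarithm is needed.

## Algorithmic Framework

We first fix the setting, and then state the characterization and the learner that attains it.

### Problem Setup

Let $\mathcal X$ be a countable instance space, $\mathcal Y$ a set of $L$ classes, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ a family of at least two classifiers. The learner knows a cost function $c:\mathcal X\times\mathcal Y\to(0,1]$, where $c(x,y)$ is the cost of misclassifying $x$ when its true class is $y$. In the model of He et al., $c(x,y)$ is the mean cost of class $y$.

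The learner receives $N$ independent instances from an unknown distribution $\mathcal D$, labeled by an unknown $h\in\mathcal H$. It may be randomized and may output any $g:\mathcal X\to\mathcal Y$. Its risk is

$$R(g)=\mathbb E_{x\sim\mathcal D}\big[c(x,h(x))\,\mathbb I[g(x)\ne h(x)]\big].$$

Denote by $R^*(N)$ the infimum over learners of $\sup_{\mathcal D,h}\mathbb E R(g)$. Denote by $R^*(N,\delta)$ the infimum of all $\varepsilon$ for which some learner satisfies $\Pr[R(g)>\varepsilon]\le\delta$ for every $\mathcal D$ and $h$.

To exclude degenerate cases, we assume that there is a *null instance* $x_0$ on which all classifiers agree. This loses no generality. Each subfamily $\{h:h(x)=y\}$ has a null instance, and the first training example places the target in one of them. A general family is thus as hard as its hardest such subfamily, up to one example.

### Core-Based Risk Characterization

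For a finite $S\subseteq\mathcal X$, let $\mathcal H|_S$ be the set of labelings of $S$ realized by $\mathcal H$. For a labeling $f$, write $c_f(x)=c(x,f(x))$ and $c_f(A)=\sum_{x\in A}c_f(x)$.

Let $f\in F\subseteq\mathcal H|_S$. A point $x\in S$ is *pivotal* for $f$ in $F$ if some member of $F$ differs from $f$ at $x$ and nowhere else. Denote the set of pivotal points by $I(f,F)$. For $\ell\ge0$, define the score

$$s_\ell(f,F)=c_f\big(I(f,F)\big)+\ell\max_{x\in I(f,F)}c_f(x),$$

in which an empty maximum is zero. The *cost-aware core number* is

$$\kappa_{N,\ell}=\sup_{|S|\le N}\ \max_{\emptyset\ne F\subseteq\mathcal H|_S}\ \min_{f\in F}\ s_\ell(f,F),\qquad \kappa_N=\kappa_{N,0}.$$

**Theorem 1.** *For every $\mathcal H$, $c$ and $N$,*

$$\frac{\kappa_N}{8N}\le R^*(N)\le\frac{\kappa_N}{N}.$$

*Furthermore, if $e^{-N}\le\delta\le1/20$ and $\ell=\ln(1/\delta)$, then*

$$\frac{\kappa_{N,\ell}}{13N}\le R^*(N,\delta)\le\frac{24\,\kappa_{N,\ell}}{N}.$$

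Algorithm 1 attains the high-probability bound. Its predictor $g_N$, with $\ell=0$, attains the bound in expectation.

**Algorithm 1** Cost-aware peeling

```
Input: examples (x_1,y_1),...,(x_N,y_N), parameter ℓ;
ORDER(S):
    F ← H|_S;
    while F is nonempty do
        remove an f minimizing s_ℓ(f,F), with fixed tie-breaking;
    return the labelings in their order of removal;
g_t(x):
    S ← {x_1,...,x_{t-1}, x};
    f ← last labeling in ORDER(S) that fits the first t-1 examples;
    return f(x);
Output: plurality vote of g_t over N/2 < t ≤ N;
```

**Remark 1.** Consider two classes with costs $1$ and $1/r$. For thresholds, the member of $F$ with the fewest expensive labels has at most one pivotal point, and that point is cheap. Hence $\kappa_{N,\ell}=(1+\ell)/r$. For singletons, where at most one point of an infinite domain is expensive, $\kappa_{N,\ell}=\min\{1+\ell,(N+\ell)/r\}$. For large $N$ the two differ by the factor $r$, in the confidence term as well.

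**Remark 2.** A learner that ignores costs can lose this factor. On thresholds, Theorem 1 with unit costs forces its expected error to be at least $1/(8N)$ for some $\mathcal D,h$. At least half of this error falls on one class. If that class is the expensive one, the expected risk is at least $1/(16N)$, while $R^*(N)\le1/(rN)$.

## A Cost-Aware Dimension

A core may be spread over a very large set, of which each labeling finds only a tiny part pivotal. In a shattered set, by contrast, every point is pivotal. This section asks whether witnesses of the second kind suffice.

### Dense Families

Call a nonempty $F\subseteq\mathcal H|_S$ *dense* if $c_f(I(f,F))\ge c_f(S)/4$ for every $f\in F$. Define

$$\dim_N=\sup_{|S|\le N}\ \sup_{F\subseteq\mathcal H|_S\text{ dense}}\ \min_{f\in F}c_f\big(I(f,F)\big),\qquad \dim=\sup_N\dim_N.$$

Requiring all points to be pivotal would give the pseudo-cubes behind the DS dimension (Daniely and Shalev-Shwartz 2014; Brukhim et al. 2022). That requirement is too strict here, since it assigns singletons the value $1/r$.

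Dense families have small domains. If all costs are at least $1/r$, then $|S|\le4r\dim$, so $\dim_N=\dim$ once $N\ge4r\dim$. Note also that $0<\dim_N\le N$.

**Theorem 2.** *For every $\mathcal H$, $c$ and $N$,*

$$\dim_N\le\kappa_N\le408\,\dim_N\,\ln\frac{eN}{\dim_N}.$$

Since $\kappa_N\le\kappa_{N,\ell}\le\kappa_N+\ell$, Theorem 1 gives, in its range of $\delta$,

$$\frac{\dim_N}{13N}\le R^*(N,\delta)=O\left(\frac{\dim_N\ln(eN/\dim_N)+\ln(1/\delta)}{N}\right).$$

### Necessity of the Logarithm

With equal costs, a logarithm of this kind comes from using a suboptimal learner. With unequal costs, it can be a property of the problem.

**Theorem 3.** *Let $N\ge\Delta\ge2$ be integers and let $r\ge1$. The supremum of $R^*(N)$ over two-class problems with costs in $[1/r,1]$ and $\dim\le\Delta$ is*

$$\Theta\left(\frac{\Delta}{N}\,\min\Big\{r,\ \ln\frac{eN}{\Delta}\Big\}\right),$$

*with universal constants. The lower bound holds with costs that depend only on the class.*

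**Remark 3.** Another choice of dimension would not restore the classical form. Appendix C constructs two-class problems with costs $1$ and $1/b$, with $b$ arbitrarily large, such that $\dim\le2$ and $R^*(n)=\Omega(b/n)$ at some $n=e^{\Theta(b)}$. Suppose that $R^*(N)=\Theta(\min\{1/b,D/N\})$ for some number $D$, where $1/b$ is the guarantee of always predicting the expensive class. Then $D=\Omega(b)$, so $R^*(b^2)=\Omega(1/b)$. But Theorems 1 and 2 give $R^*(b^2)=O((\ln b)/b^2)$.

## Results on Linear Prediction Heads

We now take the features as given and learn $L\ge2$ linear heads on them. Let $\mathcal X=\mathbb Q^d$, and let $\mathcal H$ consist of the maps $x\mapsto\arg\max_y\langle w_y,x\rangle$, with ties resolved toward the smaller index. The origin is a null instance. Let the class costs be $c_1\ge\dots\ge c_L$.

**Theorem 4.** *If $d\ge5$ and $e^{-N}\le\delta\le1/20$, then, with universal constants,*

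$$R^*(N,\delta)=\Theta\left(\max_{1\le k<L}\ \min\Big\{c_{k+1},\ c_1\frac{dk+\ln(1/\delta)}{N}\Big\}\right).$$

**Remark 4.** The classes worth learning are the most expensive ones, up to the index at which the two terms cross. Each of them adds $c_1d/N$ to the risk, whatever its own cost, because each can share a boundary with the most expensive class.

For example, let $c_k=k^{-\alpha}$, with $\alpha>0$ and $\delta$ fixed. For $d\le N\le dL^{1+\alpha}$, about $(N/d)^{1/(1+\alpha)}$ classes are worth learning, and the optimal risk is of order $(d/N)^{\alpha/(1+\alpha)}$. It does not depend on $L$, whereas the cost-agnostic bound $dL/N$ is vacuous for $N\le dL$.

## Limitations and Conclusion

We have determined the minimax risk of realizable cost-aware classification for every family of classifiers, and shown that unequal costs change the form of the optimal rate. The analysis has three limitations.

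(1) It assumes realizable labels and is distribution-free, so it does not use a correlation between features and costs.

(2) Algorithm 1 is not efficient in general.

(3) The costs are known in advance. If each example instead reveals the cost of its class, one can peel only the labelings that use the observed classes. Leaving out an example whose class occurs again does not change this family. The first argument of Appendix A then bounds the expected risk by $\kappa_N/N$ plus the expected cost-weighted mass of the classes absent from $N-1$ examples. We do not claim that this bound is optimal.

## Appendix A: Proof of Theorem 1

For $x\in S$, an *$x$-fiber* of a family of labelings is a maximal subfamily whose members agree on $S\setminus\{x\}$. Thus $x\in I(f,F)$ exactly when the $x$-fiber of $f$ in $F$ has at least two members.

**Lemma 1.** *Order $\mathcal H|_S$ as $f_1,\dots,f_M$. Given the labels on $S\setminus\{x\}$, predict at $x$ according to the last consistent labeling. If the true labeling is $f_j$, this rule errs exactly on $I(f_j,\{f_j,\dots,f_M\})$.*

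*Proof.* The rule errs at $x$ exactly when a later labeling differs from $f_j$ only at $x$. ∎

The next lemma uses the fact that the cost does not depend on the predicted class.

**Lemma 2.** *Let $G$ be a nonempty family of labelings of $S$. Suppose that real numbers $a(f,x)$ satisfy $\sum_{f\in E}a(f,x)\ge0$ for every $x\in S$ and every $x$-fiber $E$ of $G$. Then some $f\in G$ satisfies $\sum_{x\in S}c_f(x)a(f,x)\ge0$.*

*Proof.* Put $\pi(f)=\prod_{x\in S}c_f(x)^{-1}>0$. The product $\pi(f)c_f(x)$ does not depend on $f(x)$, so it is constant on every $x$-fiber. Summing fiber by fiber gives $\sum_{f\in G}\pi(f)\sum_xc_f(x)a(f,x)\ge0$. ∎

**Upper bounds.** Write $\kappa=\kappa_{N,\ell}$, and let $\xi_t$ be the cost incurred by $g_t$ at $x_t$. When $|S|\le N$, every labeling removed by `ORDER(S)` has score at most $\kappa$. By Lemma 1, the leave-one-out mistakes on $S$ have total cost at most $\kappa$. If $\ell>0$, each of them has cost at most $\beta=\kappa/\ell$.

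Let $\mathcal G_t$ be the $\sigma$-field generated by the multiset $\{x_1,\dots,x_t\}$ and by $x_{t+1},\dots,x_N$. Given $\mathcal G_t$, the point $x_t$ is a uniform draw from this multiset, and repeated points are predicted correctly. Hence

$$\mathbb E[\xi_t\mid\mathcal G_t]\le\kappa/t,\qquad \mathbb E[\xi_t\mid x_1,\dots,x_{t-1}]=R(g_t).$$

Taking $t=N$ and $\ell=0$ proves $R^*(N)\le\kappa_N/N$.

Now let $\ell=\ln(1/\delta)$. We follow Aden-Ali et al. (2023), with $\beta$ in place of the largest cost. All sums run over $N/2<t\le N$, so that $\sum1/t\le1$. Put $\gamma=1-1/e$. For $u\in[0,1]$, we have $e^u\le1+(e-1)u$ and $e^{-u}\le1-\gamma u$. Since $\xi_s$ is $\mathcal G_t$-measurable for $s>t$, successive conditioning in the two filtrations gives

$$\mathbb E\exp\Big(\frac1\beta\sum\xi_t\Big)\le e^{(e-1)\ell},\qquad \mathbb E\exp\Big(\frac1\beta\sum\big(\gamma R(g_t)-\xi_t\big)\Big)\le1.$$

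By the Cauchy–Schwarz inequality, $\mathbb E\exp\big(\frac{\gamma}{2\beta}\sum R(g_t)\big)\le e^{(e-1)\ell/2}$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum R(g_t)\le(e+1)\kappa/\gamma\le6\kappa.$$

There are at least $N/2$ voters, and the vote errs only where at least half of them err. Its risk is therefore at most $24\kappa/N$.

**Lower bound in expectation.** Fix a learner, a set $S$ with $|S|\le N$, and a nonempty $F\subseteq\mathcal H|_S$. Extend each member of $F$ to a classifier in $\mathcal H$. Let $\mathcal D_0$ put mass $1/(2N)$ on each point of $S\setminus\{x_0\}$ and the remaining mass on $x_0$, which is never pivotal. Let $q(f,x)$ be the probability that the learner errs at $x$ under $\mathcal D_0$ and target $f$.

Each $x\ne x_0$ is absent from the sample with probability at least $1/2$. On that event, all members of an $x$-fiber produce the same data, and the prediction at $x$ is correct for at most one of them. Hence every $x$-fiber $E$ with $|E|\ge2$ satisfies

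$$\sum_{f\in E}q(f,x)\ge\frac{|E|-1}{2}\ge\frac{|E|}{4}.\tag{1}$$

Apply Lemma 2 to $F$ with

$$a(f,x)=\big(q(f,x)-\tfrac14\big)\,\mathbb I[x\in I(f,F)].\tag{2}$$

We obtain a target $f$ whose expected risk is at least $c_f(I(f,F))/(8N)$. This proves $R^*(N)\ge\kappa_N/(8N)$.

**Lower bound with high probability.** Suppose that the learner has risk at most $\varepsilon$ with probability at least $1-\delta$, for every $\mathcal D,h$. We find $f\in F$ with $s_\ell(f,F)\le13N\varepsilon$. Put $p=\ell/(3N)\le1/3$, and call $f$ *heavy at $x$* if $p\,c_f(x)>\varepsilon$.

First, if the target is heavy at $x$, then under any $\mathcal D$ the learner errs at $x$ with probability less than $1/4$. To see this, let $\mathcal D'$ draw $x$ with probability $p$ and draw from $\mathcal D$ otherwise. Under $\mathcal D'$, an error at $x$ makes the risk exceed $\varepsilon$, so it has probability at most $\delta$. Moreover,

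$$(\mathcal D')^N\ge(1-p)^N\mathcal D^N\ge e^{-3pN/2}\,\mathcal D^N=\sqrt\delta\,\mathcal D^N.$$

The error probability under $\mathcal D$ is thus at most $\sqrt\delta<1/4$. Taking $\mathcal D$ concentrated on $x_0$ shows that two classifiers which differ at $x$ cannot both be heavy at $x$.

Let $G$ consist of the members of $F$ that are heavy at the fewest points of $S$. No $f\in G$ is heavy at a point $x\in I(f,F)$, since the other members of its $x$-fiber would then have fewer heavy points.

We check that (2) satisfies the hypothesis of Lemma 2 on $G$. Let $E$ be an $x$-fiber of $G$, and let $E'\supseteq E$ be the corresponding fiber of $F$. There are three cases.

- If $|E'|=1$, the sum is zero.
- If $|E'|\ge2$ and no member of $E'$ is heavy at $x$, then $E=E'$ and (1) applies.
- If $|E'|\ge2$ and some $f'\in E'$ is heavy at $x$, then $f'\notin E$. Under target $f'$, with probability at least $1/2-1/4$, the point $x$ is absent and the learner predicts $f'(x)$. This event has the same probability under each $f\in E$, so $q(f,x)\ge1/4$.

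Lemma 2 yields $f\in G$ with the following property. Put $C=c_f(I(f,F))$, and let $X\in[0,C]$ be the total cost of the learner's mistakes on $I(f,F)$. Then $\mathbb EX\ge C/4$, and so $\Pr[X\ge C/5]\ge1/16>\delta$. The risk is at least $X/(2N)$, hence $C\le10N\varepsilon$.

Since $f$ is heavy at no pivotal point, the second term of its score is at most $\ell\varepsilon/p=3N\varepsilon$. Thus $s_\ell(f,F)\le13N\varepsilon$. ∎

## Appendix B: Proof of Theorem 2

The first inequality is immediate. For the second, write $\Delta=\dim_N$ and fix $S$ with $|S|\le N$. We build a randomized leave-one-out rule on $S$ and compare it with an arbitrary core.

**A weak rule.** Let $T\subseteq S$. Every nonempty $F\subseteq\mathcal H|_T$, dense or not, has a member with $c_f(I(f,F))\le c_f(T)/4+\Delta$. Order $\mathcal H|_T$ by repeatedly removing such a member.

For $x\notin U$, let $g_U(x)$ be the prediction of Lemma 1 on $U\cup\{x\}$ under these orders. It uses only the labels on $U$. For every true labeling $f\in\mathcal H|_S$ and every $T\subseteq S$,

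$$\sum_{x\in T}c_f(x)\,\mathbb I[g_{T\setminus\{x\}}(x)\ne f(x)]\le\frac{c_f(T)}4+\Delta.\tag{3}$$

**Boosting.** Set

$$m=\lfloor17\ln(N/\Delta)\rfloor+1,\qquad z_j=N(4/3)^{j-1},\qquad\theta_j=12\Delta/z_j.$$

Draw independent uniform variables $u_{x,j}\in[0,1]$, and start with counters $n_1(x)=0$. In round $j=1,\dots,m$, put

$$p_j(x)=\min\{1,\theta_j2^{n_j(x)}\},\qquad T_j=\{x\in S:u_{x,j}\le p_j(x)\}.$$

Set $n_{j+1}(x)=n_j(x)+1$ if $x\notin T_j$ and $g_{T_j}(x)\ne f(x)$. Leave the other counters unchanged.

Let $Z_j=\sum_xc_f(x)2^{n_j(x)}$. We claim that $\mathbb EZ_j\le z_j$, which is clear for $j=1$. Write $\mathbb E_j$ and $\Pr_j$ for conditioning on the earlier rounds. The set $T_j\setminus\{x\}$ is conditionally independent of the event $x\in T_j$. Also, $2^{n_j(x)}(1-p_j(x))\le p_j(x)/\theta_j$. Therefore

$$\begin{aligned}
\mathbb E_j[Z_{j+1}-Z_j]
&=\sum_xc_f(x)2^{n_j(x)}(1-p_j(x))\Pr\nolimits_j\big[g_{T_j\setminus\{x\}}(x)\ne f(x)\big]\\
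&\le\frac1{\theta_j}\,\mathbb E_j\sum_{x\in T_j}c_f(x)\,\mathbb I\big[g_{T_j\setminus\{x\}}(x)\ne f(x)\big]\\
&\le\frac{Z_j}4+\frac{z_j}{12},
\end{aligned}$$

in which the last step uses (3) and $\mathbb E_jc_f(T_j)\le\theta_jZ_j$. Since $1+\frac14+\frac1{12}=\frac43$, the claim follows by induction.

The claim has two consequences. First, $\mathbb Ec_f(T_j)\le12\Delta$ for each $j$. Second, the points with $n_{m+1}(x)\ge m/2$ have expected total cost at most

$$2^{-m/2}z_{m+1}=N(8/9)^{m/2}\le Ne^{-m/17}\le\Delta.$$

**The leave-one-out rule.** To predict at $x$, run the procedure on $S\setminus\{x\}$ with the same $\theta_j$ and the same uniform variables. This gives sets $T'_1,\dots,T'_m$ without using $f(x)$. Output the plurality of the $g_{T'_j}(x)$.

If $x$ belongs to no $T_j$, then $T'_j=T_j$ for every $j$, by induction. If also $n_{m+1}(x)<m/2$, the prediction is correct. Hence the error probabilities $q(f,x)$ of this rule satisfy, for every $f$,

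$$\sum_xc_f(x)q(f,x)\le(12m+1)\Delta.$$

Now let $F\subseteq\mathcal H|_S$ be nonempty. On an $x$-fiber $E$ with $|E|\ge2$, we have $\sum_{f\in E}q(f,x)\ge|E|-1\ge|E|/2$. Lemma 2, with $a(f,x)=(q(f,x)-\frac12)\mathbb I[x\in I(f,F)]$, gives $f\in F$ such that

$$c_f(I(f,F))\le2(12m+1)\Delta\le408\,\Delta\ln(eN/\Delta).\qquad∎$$

## Appendix C: Proof of Theorem 3

**Upper bound.** The function $u\ln(eN/u)$ increases on $(0,N]$, so Theorem 2 gives $\kappa_N\le408\Delta\ln(eN/\Delta)$.

For the bound in $r$, we use a theorem of Haussler, Littlestone, and Warmuth (1994): in a family $F$ of binary labelings of a finite set with VC dimension at most $V$, at most $V|F|$ unordered pairs differ in exactly one point. Taking $V$ to be the VC dimension of $\mathcal H$ gives $\kappa_N\le2V$. The labelings of a shattered set form a dense family, so $V/r\le\Delta$. Thus $\kappa_N\le2r\Delta$, and Theorem 1 gives the upper bound.

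**Lower bound.** We use a graph in which small cliques have many extensions, although every induced subgraph has few vertices of high degree.

**Lemma 3.** *For every sufficiently large $n$, with $b=\lceil100\ln n\rceil$ and $t=\lfloor(\ln n)/6\rfloor$, there is a graph on $n$ vertices such that:*

*(i) every set of fewer than $t$ vertices has at least $bt$ common neighbors;*

*(ii) every vertex set $S$ contains at most $b$ vertices with more than $|S|/8$ neighbors in $S$.*

*Proof.* Include each edge independently with probability $1/16$.

Since $16^t\le\sqrt n$, the number of common neighbors of a set in (i) is binomial with mean at least $\sqrt n/2$. It is below $\sqrt n/4$ with probability at most $e^{-\sqrt n/16}$. There are at most $n^t$ such sets, and $\sqrt n/4\ge bt$ for large $n$. So (i) fails with probability $o(1)$.

For (ii), fix $B\subseteq S$ with $|B|=b$ and $|S|=m$. The variable $\frac12\sum_{v\in B}\deg_S(v)$ is a sum of independent $[0,1]$-valued variables, with mean at most $bm/32$. By Chernoff's bound, it exceeds $bm/16$ with probability at most $e^{-bm/96}$. There are at most $(2n)^m$ pairs $(S,B)$. So (ii) fails with probability at most $\sum_{m\ge1}(2n^{-1/24})^m=o(1)$. ∎

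Let $\mathcal X$ consist of $k$ disjoint copies of this graph and a null instance of class $0$. Class $1$ has cost $1$ and class $0$ has cost $1/b$. A classifier in $\mathcal H$ chooses in each copy a clique of at most $t$ vertices, possibly empty, and assigns class $1$ exactly to the chosen vertices.

**Lemma 4.** *This problem satisfies $\kappa_{kn}\ge kt$ and $\dim\le2k$.*

*Proof.* Let $F$ consist of all realized labelings of the $kn$ vertices, and consider one copy. If the chosen clique has $t$ vertices, all of them are pivotal, with total cost $t$. Otherwise, by (i), at least $bt$ vertices of cost $1/b$ are pivotal. Hence $\kappa_{kn}\ge kt$.

For the dimension, take any $S$ and any dense $F\subseteq\mathcal H|_S$. Let $S_j$ be the part of $S$ in copy $j$. Call $v\in S_j$ a *hub* if it has more than $|S_j|/8$ neighbors in $S_j$. For a clique $Q\subseteq S_j$, put

$$\psi(Q)=|Q|+2\,\mathbb I[\text{every vertex of }Q\text{ is a hub}].$$

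Choose $f\in F$ whose cliques $Q_1,\dots,Q_k$ minimize $\sum_j\psi(Q_j)$. Changing the label of a pivotal vertex cannot decrease this sum. There are two cases for each copy.

- Suppose that $Q_j$ contains a non-hub $u$. Only neighbors of $u$ can be added, and their total cost is at most $|S_j|/(8b)$. Deleting a vertex decreases $\psi$ unless it is the only non-hub of $Q_j$. So at most one vertex of $Q_j$ is pivotal.
- Suppose that $Q_j$ contains only hubs. Deleting a vertex or adding a non-hub decreases $\psi$. So only hubs outside $Q_j$ can be pivotal, and by (ii) their total cost is at most $1$.

Summing over the copies, and using $c_f(S)\ge|S|/b$ and then density, we obtain

$$c_f(I(f,F))\le k+\frac{|S|}{8b}\le k+\frac{c_f(S)}8\le k+\frac{c_f(I(f,F))}2.$$

Thus $c_f(I(f,F))\le2k$. ∎

To finish, put $M=\min\{r,\ln(eN/\Delta)\}$, and let $M_0$ be a sufficiently large universal constant.

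If $M\le M_0$, take unit costs and all labelings of $\Delta$ points, together with a null instance. Then $\dim=\kappa_N=\Delta\ge\Delta M/M_0$.

If $M>M_0$, use Lemma 4 with $k=\lfloor\Delta/2\rfloor$ and $n=\lfloor e^{M/101}\rfloor$. Then $b\le M\le r$, $kn\le\Delta e^{M-1}\le N$ and $t\ge M/700$. The costs therefore lie in $[1/r,1]$, the dimension is at most $\Delta$, and $\kappa_N\ge kt=\Omega(\Delta M)$.

In both cases, Theorem 1 gives $R^*(N)=\Omega(\Delta M/N)$. ∎

## Appendix D: Proof of Theorem 4

Put $\ell=\ln(1/\delta)\le N$, $c_{L+1}=0$ and $a_0=0$. For $k\ge1$, let $a_k=c_1(dk+\ell)$ and $b_k=Nc_{k+1}$. Let $M=\max_{1\le k<L}\min\{a_k,b_k\}$. By Theorem 1, it suffices to prove $M/6\le\kappa_{N,\ell}\le4M$.

**Upper bound.** We use a support-vector argument, in the spirit of the compression scheme of Daniely and Shalev-Shwartz (2014). Fix $1\le k\le L$ and a nonempty $F\subseteq\mathcal H|_S$ with $|S|\le N$.

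Write $\tilde x=(x,1)$. For $f\in F$, impose on $W=(w_2,\dots,w_k)\in\mathbb R^{(d+1)(k-1)}$, with $w_1=0$, the constraints

$$\langle w_{f(x)}-w_y,\tilde x\rangle\ge1\qquad\text{for all }x\in S\text{ with }f(x)\le k\text{ and all }y\le k,\ y\ne f(x).$$

They are feasible: take heads realizing $f$, break ties by small decreasing biases, subtract the first head, and rescale. Let $W_f$ be the unique solution of least norm. By the optimality conditions and Carathéodory's theorem for cones, $W_f$ remains the least-norm solution when we keep only the constraints from some set $B_f$ of at most $(d+1)(k-1)$ points.

Choose $f\in F$ that maximizes $\|W_f\|$ and, subject to this, has the fewest points with label at most $k$. Suppose that $f'\in F$ differs from $f$ only at a point $x\notin B_f$ with $f(x)\le k$. Then $W_{f'}$ satisfies the constraints from $B_f$ and $\|W_{f'}\|\le\|W_f\|$, so $W_{f'}=W_f$. If $f'(x)\le k$, the constraints of $f$ and $f'$ at $x$ contradict each other. If $f'(x)>k$, the choice of $f$ is contradicted.

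Every pivotal point therefore lies in $B_f$ or has cost at most $c_{k+1}$. For $k=1$, this gives $s_\ell(f,F)\le(N+\ell)c_2$. For $k\ge2$, it gives

$$s_\ell(f,F)\le c_1\big((d+1)(k-1)+\ell\big)+Nc_{k+1}.$$

In both cases, $\kappa_{N,\ell}\le2(a_{k-1}+b_k)$. Take the least $k\ge1$ with $a_k\ge b_k$, which exists because $b_L=0$. Then $a_{k-1}\le M$ and $b_k\le M$, so $\kappa_{N,\ell}\le4M$.

**Lower bound.** Fix $1\le k<L$. We may assume $k\le N$, since for larger $k$ we have $\min\{a_k,b_k\}\le b_N=\min\{a_N,b_N\}$. Put

$$s=\lfloor N/k\rfloor\ge\frac N{2k},\qquad t=\Big\lfloor\frac{d-3}2\Big\rfloor\ge\frac d6.$$

Let $S$ consist of the points $(1,u,\dots,u^{d-1})$ for $u=1,\dots,ks$. On these points, a head is a polynomial in $u$ of degree at most $d-1$. Divide the indices into blocks $J_j=\{(j-1)s+1,\dots,js\}$ for $j=1,\dots,k$. Given subsets $T_j\subseteq J_j$ of size at most $t$, let head $j+1$ be

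$$\big(u-(j-1)s-\tfrac12\big)\big(js+\tfrac12-u\big)\prod_{v\in T_j}\big((u-v)^2-\tfrac14\big).$$

Its degree is at most $2t+2\le d-1$. It is positive on $J_j\setminus T_j$ and negative at every other integer. Let head $1$ be zero, and let the remaining heads be the constant $-1$. The resulting classifier assigns class $1$ to $T_j$ and class $j+1$ to $J_j\setminus T_j$. Let $F$ be the family of all these labelings.

If $|T_j|<t$, all of $J_j$ is pivotal and contributes at least $sc_{k+1}$. If $|T_j|=t$, the points of $T_j$ are pivotal and contribute $tc_1$. When every $T_j$ is empty, the score is thus at least $ksc_{k+1}\ge b_k/2$. Otherwise some pivotal point has cost $c_1$, and the score is at least

$$k\min\{sc_{k+1},tc_1\}+\ell c_1\ge\min\{b_k/2,\ a_k/6\}.$$

Maximizing over $k$ gives $\kappa_{N,\ell}\ge M/6$. ∎

## Broader Impact

By Theorem 4, a learner that is optimal up to constants may give up on cheap classes entirely. A small cost-aware risk therefore says little about accuracy on a class whose cost was set too low, and such classes should be evaluated separately.
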